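# Exponentially Many Control Units Need Not Suffice: The Bias of Nearest-Neighbour and Penalised Synthetic Controls under a Nonlinear Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian (2023) justifies synthetic controls for nonlinear outcomes by letting the number of control units $J$ grow faster than exponentially in the number of pretreatment periods $T_0$. We show that exponential growth cannot replace this requirement. We use a factor model with normal shocks, a smooth bi-Lipschitz link and an interior treated unit. The results apply above a fixed exponential size of the donor pool, up to errors of order $T_0^{-1/4}$. Exact-fit weights of near-minimal norm on the $M\ge 12T_0$ nearest neighbours have leading bias $\kappa(M/J)^{2/T_0}$, with $\kappa$ explicit. Simple matching has the same leading bias with the opposite sign. For Tian's penalised estimator, a distance penalty equal to twice the nearest-neighbour distance cancels the leading term for every such link and leaves a bias of order at most $J^{-4/T_0}$. In an explicit example with two posttreatment periods, no tuning with a non-negligible distance penalty improves on this order in both periods.

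## 1 Introduction

The synthetic control method (Abadie, Diamond and Hainmueller, 2010) predicts the untreated outcome of a treated unit by a weighted average of control units with a similar history. Tian (2023) extends it to outcomes that are an unknown increasing function of a linear factor model. He allows negative weights and fits the treated unit exactly from its nearest neighbours. His argument for asymptotic unbiasedness needs $J^{1/T_0}\to\infty$.

There is reason to suspect that this condition is wasteful. It makes the neighbours reproduce all $T_0$ transitory shocks of the treated unit, although only a fixed number of latent predictors need to be balanced. In the linear model far fewer control units suffice (Ferman, 2021). One might also expect negative weights to remove whatever discrepancy the neighbours leave.

We show that the condition is sharp. Throughout, the shocks are normal, the link is smooth and bi-Lipschitz, and the treated unit is interior to the support of the controls. The donor pool is at least exponentially large, with a sufficiently large exponent, and all rates hold up to $O(T_0^{-1/4})$.

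We first study exact-fit weights on $M\ge12T_0$ neighbours whose norm is within a constant factor of the smallest possible. Their leading bias is $\kappa(M/J)^{2/T_0}$, where $\kappa$ is an explicit average of the curvature of the inverse link. When $\kappa$ stays away from zero, the bias vanishes if and only if $\log(J/M)/T_0\to\infty$. Equal weights on the same neighbours have leading bias $-\kappa(M/J)^{2/T_0}$. Fitting the pretreatment outcomes exactly thus reverses the bias of matching without reducing it.

We then turn to the penalised estimator that Tian recommends in practice. Let $a$ be its distance penalty and $d$ the distance to the nearest neighbour. Provided that the distance penalty is not negligible relative to the other two terms of the objective, the leading bias is
$$\frac{2d-a}{2d+a}\,\kappa\,J^{-2/T_0}.$$
The choice $a=2d$ needs no knowledge of the link and gives bias $O(J^{-4/T_0})$. We construct a model in which every tuning in this range has bias at least of this order in one of two posttreatment periods. Tuning is then worth as much as squaring the number of control units, and no more.

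The closest earlier calculations hold the number $k$ of matching variables fixed. Abadie and Imbens (2006) find a matching bias of order $J^{-2/k}$, made up of a density-gradient term and a curvature term. Local linear regression retains only the curvature term (Ruppert and Wand, 1994). Abadie and L'Hour (2021) and Kellogg et al. (2021) trade off the errors of matching and synthetic control. The same two terms appear here. Fixed-dimension expansions do not settle our question, however, because both the dimension and the regression function change with $T_0$.

Three other lines of work are related. In information theory, the closest of exponentially many random sequences is known to be atypical of its own distribution (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). Our cancellation at $a=2d$ has the same algebra as half-denoising (Hyvärinen, 2024; Beyler and Bach, 2025), and we prove that the penalised weights carry out such a half step implicitly. Finally, Feng (2020) observes that Euclidean matching on noisy proxies relies on homoskedasticity. He and Deaner, Hsiang and Zeleneev (2025) use other distances that need far fewer units. Our lower bounds therefore concern the estimators named above, not all estimators.

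Section 2 sets out the model and the estimators. Section 3 states the results, Section 4 gives the example, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and the Estimators

### 2.1 Overview

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are never treated. There are no observed predictors.

**Assumption 1.** The untreated potential outcomes are
$$Y_{it}^0=F(\mu_i^\top\lambda_t+\varepsilon_{it}),$$
where the $\varepsilon_{it}$ are i.i.d. $N(0,1)$ and independent of the $\mu_i$. The link $F$ is the inverse of a $C^5$ function $h:\mathbb R\to\mathbb R$ with $0<\inf h'\le\sup h'<\infty$ and $\sup_x(1+|x|)|h^{(k)}(x)|<\infty$ for $k=2,\dots,5$.

**Assumption 2.**

1. The $\lambda_t\in\mathbb R^f$ are non-random and uniformly bounded. The smallest eigenvalue of $\Sigma=T_0^{-1}\sum_{s\le T_0}\lambda_s\lambda_s^\top$ is bounded away from zero.
2. The predictors $\mu_2,\dots,\mu_{J+1}$ are i.i.d. Their density $g$ is Lipschitz and bounded away from zero on its compact convex support $\mathbb H$.
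3. The predictor $\mu_1$ is a fixed interior point of $\mathbb H$.

**Remark 1.** This is a regular special case of Tian's model, conditional on $\mu_1$. The function $G(x)=\mathbb EF(x+\varepsilon_{it})$ is smooth, with bounded first and second derivatives. Our error bounds are uniform over $\mu_1$ in compact subsets of the interior of $\mathbb H$, so they can be averaged over any distribution of $\mu_1$ on such a subset.

Write $Z_i=(Y_{i1},\dots,Y_{iT_0})^\top$, $d_j=\|Z_j-Z_1\|$ and $d=\min_{j\ge2}d_j$. Weights $w_j$ are functions of the pretreatment outcomes and sum to one. For $t>T_0$, the effect $\tau_{1t}=Y_{1t}-Y_{1t}^0$ is estimated by $\hat\tau_{1t}=Y_{1t}-\sum_jw_jY_{jt}$. We study the bias $\mathbb E(\hat\tau_{1t}-\tau_{1t})$ and the conditional bias
$$\mathcal B_t=\mathbb E(\hat\tau_{1t}-\tau_{1t}\mid Z_1,\dots,Z_{J+1}).$$

Fix any constant $K\ge1$. We consider three kinds of weights.

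*Matching weights* equal $1/M$ on each of the $M$ nearest neighbours of $Z_1$.

*Exact-fit weights* are supported on the $M\ge12T_0$ nearest neighbours and satisfy $\sum_jw_jZ_j=Z_1$, as in Tian's Assumption 7. They may be negative. We require their Euclidean norm to be at most $K$ times the smallest norm compatible with these constraints.

*Penalised weights* solve Tian's problem
$$\min_w\ \Big\|Z_1-\sum_jw_jZ_j\Big\|^2+a\sum_j|w_j|\,d_j+b\sum_jw_j^2\quad\text{s.t.}\quad\sum_jw_j=1. \tag{1}$$
We write $a=2\alpha d$ and call the tuning *admissible* if $\alpha\ge1/T_0$ and $0\le b\le T_0^K\,ad$.

**Remark 2.** Exact fit does not determine the weights when $M>T_0+1$. Without a selection rule, the spare degrees of freedom could be used to balance the unknown regression function itself. Our norm condition includes the least-norm weights, which are those of local linear regression. Admissibility places no upper bound on $a$, but it excludes pure ridge weights.

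### 2.2 Discussion

Let $q_s$ be the density of $Y_{1s}$ and let $\psi_s=q_s'/q_s$. With sums over $s\le T_0$, define
$$V=\exp\Big(-\frac2{T_0}\sum_s\mathbb E\log h'(Y_{1s})\Big),$$
$$k_1=\Sigma^{-1}\frac1{T_0}\sum_s\lambda_s\,\mathbb E\,h''(Y_{1s}),\qquad k_2=\Sigma^{-1}\frac1{T_0}\sum_s\lambda_s\,\mathbb E\big[h''(Y_{1s})\psi_s'(Y_{1s})\big].$$
The coefficients in our expansions are the bounded quantities
$$\kappa_t=-\frac V2\,G'(\mu_1^\top\lambda_t)\,\lambda_t^\top k_1,\qquad \zeta_t=-\frac{V^2}8\,G'(\mu_1^\top\lambda_t)\,\lambda_t^\top k_2 .$$
Both are zero when the link is affine.

The following heuristic explains $\kappa_t$. A control unit with history $z$ has a predictor close to
$$\hat\mu(z)=\Sigma^{-1}\frac1{T_0}\sum_s\lambda_sh(z_s),$$
even if it was selected because of that history. In each period, a neighbour differs from the treated unit by an amount with variance about $\sigma^2=V(M/J)^{2/T_0}$.

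Now expand $\hat\mu$ around $Z_1$. The quadratic term is close to $\sigma^2k_1/2$ for every neighbour, so weights that sum to one pass it on. An exact fit removes the linear term. Matching does not, because neighbours are displaced towards regions of higher density, by about $\sigma^2\psi_s(Y_{1s})$ in period $s$. Since $\mathbb E[h'\psi_s]=-\mathbb Eh''$, the linear term is $-\sigma^2k_1$. Removing half of it therefore cancels the quadratic term.

## 3 The Bias with Exponentially Many Control Units

The results hold for all sufficiently large $T_0$. Constants depend only on $K$ and on the bounds in the stated assumptions. In particular, they do not depend on $T_0$, $J$, $M$ or the tuning.

**Theorem 1.** *Under Assumptions 1 and 2, there is $D_0>0$ such that, whenever $D=(M/J)^{2/T_0}\le D_0$ and $t>T_0$,*
$$\mathbb E(\hat\tau_{1t}-\tau_{1t})=\pm\,\kappa_tD+O\big(D^{3/2}+T_0^{-1/4}\big).$$
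*The sign is $+$ for exact-fit weights and $-$ for matching weights.*

*Consequently, if $|\kappa_t|$ is bounded away from zero, there is $R_0$ with the following property. Along any sequence with $T_0\to\infty$ and $\log(J/M)\ge R_0T_0$, each of the two estimators is asymptotically unbiased if and only if $\log(J/M)/T_0\to\infty$.*

**Remark 3.** Take $M=12T_0$ and $J=\lceil e^{RT_0}\rceil$. If $|\kappa_t|$ is bounded away from zero, the bias stays of order $e^{-2R}$ for every large $R$. Hence a condition of the form $J\ge J_0(T_0)$ can guarantee asymptotic unbiasedness only if $\log J_0(T_0)/T_0\to\infty$. Theorem 1 also shows that the simple average of the two estimators has no term of order $D$.

The penalised estimator moves between these two biases as $\alpha$ varies. We call an event *overwhelming* if its complement has probability $O(T_0^{-k})$ for every $k$.

**Theorem 2.** *Under Assumptions 1 and 2, there is $D_0>0$ such that the following holds whenever $D=J^{-2/T_0}\le D_0$ and $t>T_0$. On an overwhelming event, simultaneously for all admissible tunings and all solutions of (1),*
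$$\mathcal B_t=\delta\,\kappa_tD+O\big(|\delta|D^{3/2}+D^2+T_0^{-1/4}\big),\qquad \delta=\frac{1-\alpha}{1+\alpha}.$$
*If $\alpha$ is non-random, the same expansion holds for $\mathbb E(\hat\tau_{1t}-\tau_{1t})$. In particular, $a=2d$ gives bias $O(J^{-4/T_0}+T_0^{-1/4})$.*

A value of $\alpha$ slightly different from one might cancel the remaining bias in a single period. The next theorem gives a condition under which it cannot do so in two.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $t,t'>T_0$ be periods for which $|\kappa_{t'}\zeta_t-\kappa_t\zeta_{t'}|$ is bounded away from zero. There are $c,C,R_0>0$ such that, if $\log J\ge R_0T_0$, then on an overwhelming event every solution of (1) with an admissible tuning satisfies*
$$\max\{|\mathcal B_t|,|\mathcal B_{t'}|\}\ \ge\ c\,J^{-4/T_0}-C\,T_0^{-1/4}.$$
*If $\alpha$ is non-random, the same bound holds for the two unconditional biases.*

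**Remark 4.** Under these conditions, the best admissible tuning has bias of exact order $J^{-4/T_0}$, up to the vanishing remainder. The conditional statement covers any admissible tuning chosen from the pretreatment outcomes, even with knowledge of the model. It does not cover tuning on posttreatment outcomes.

## 4 An Example

Let $f=2$, and let $\lambda_t$ alternate between $(1,0)^\top$ and $(0,1)^\top$. For a constant $\varsigma>0$, put
$$H(x)=2x-\log\cosh x,\qquad h(x)=H(\varsigma x)/\varsigma,\qquad \mu_1=\big(H(0),H(1)\big)^\top/\varsigma .$$
Let the control predictors be uniform on a square centred at $\mu_1$. The link is analytic and convex, with slope between $1/3$ and $1$.

**Proposition 1.** *This model satisfies Assumptions 1 and 2, and $\kappa_t$ is positive and bounded away from zero. If $\varsigma$ is small enough, the condition of Theorem 3 holds for $t=T_0+1$ and $t'=T_0+2$.*

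**Remark 5.** Tian's Theorem 2 is stated for $J$ of order $T_0^{p(T_0)}$, with any increasing exponent $p\ge1$. This wording admits $p(T_0)=RT_0/\log T_0$, that is, $J\asymp e^{RT_0}$. For large $R$, the conclusion then fails in our example, with least-norm weights on $12T_0$ neighbours. It also fails if $\mu_1$ is drawn from a compact subset of the interior of the square, since $\kappa_t>0$ throughout. The growth condition must be read as $J^{1/T_0}\to\infty$, which is what Tian's proof calls for and his discussion describes.

## 5 Conclusion

The super-exponential donor pool in Tian (2023) cannot be replaced by an exponential one, even with normal shocks, two factors and a mildly convex link. In our model, an exact fit changes the sign of the leading bias of matching. The penalty $a=2d$ improves the order from $J^{-2/T_0}$ to $J^{-4/T_0}$, and in the example no admissible tuning goes further. These are statements about very large donor pools. They do not describe the bias at the sample sizes of typical applications.

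## Appendix: Proofs

Write $n=T_0$ and $L=\exp(\log^2n)$. The index $s$ runs over $1,\dots,n$. The symbol $\epsilon_n$ denotes any bound of the form $Cn^{-1/3}(\log n)^C$, so that $\epsilon_n=O(n^{-1/4})$. We use three published results.

**(BL)** (Brascamp and Lieb, 1976.) Conditioning a normal distribution on a convex set does not increase its covariance matrix.

**(BE)** (The Bakry–Émery criterion; Bakry, Gentil and Ledoux, 2014, Chapters 4 and 5.) Suppose that a probability measure on a sphere has log-density $l$ with $\mathrm{Ric}-\mathrm{Hess}\,l\ge k>0$. Then every Lipschitz function $\phi$ satisfies $\mathrm{Var}\,\phi\le k^{-1}\mathbb E\|\nabla\phi\|^2$ and $\mathbb Ee^{\phi-\mathbb E\phi}\le\exp\{\mathrm{Lip}(\phi)^2/(2k)\}$.

**(M)** (Mourtada, 2022, Theorem 4.) Let $X\in\mathbb R^n$ satisfy $\mathbb EXX^\top=I$. Suppose that $\Pr(|x^\top X|\le z)\le C_0z$ for all unit vectors $x$ and all $z>0$, where $C_0\ge1$. Then the sample second-moment matrix of $M'\ge6n$ independent copies satisfies $\Pr(\lambda_{\min}\le z)\le(C_1C_0^4z)^{M'/6}$ for $z\in(0,1)$, where $C_1$ is an absolute constant.

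### A.1 The distribution of a control unit

Let $\ell$ be the log-density of $Z_2$, and define
$$\tilde\mu(z)=\mathbb E(\mu_2\mid Z_2=z),\qquad m_t(z)=\mathbb E(Y_{2t}\mid Z_2=z),\qquad\Gamma_t(z)=G(\lambda_t^\top\hat\mu(z)).$$
The function $m_t$ is bounded, and independence across units gives
$$\mathcal B_t=G(\mu_1^\top\lambda_t)-\sum_jw_jm_t(Z_j).\tag{2}$$
Direct differentiation shows that $\hat\mu$ and $\Gamma_t$ are $Cn^{-1/2}$-Lipschitz and that $\|\nabla^2\Gamma_t\|\le C/n$.

**Lemma 1.** *For all $z$, we have $\|\nabla^2\ell(z)\|\le C$, $|\partial_s\ell(z)|\le C(1+|z_s|)$ and*
$$\partial_s\ell(z)=\psi_s(z_s)+h'(z_s)\lambda_s^\top(\tilde\mu(z)-\mu_1).\tag{3}$$
*If $\hat\mu(z)$ lies in a small fixed neighbourhood of $\mu_1$, then $\tilde\mu(z)=\hat\mu(z)+O(1/n)$ and $m_t(z)=\Gamma_t(z)+O(1/n)$.*

*Proof.* We have $\psi_s=h''/h'-(h-\mu_1^\top\lambda_s)h'$. By Assumption 1, it grows at most linearly and its first three derivatives are bounded.

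The conditional density of $\mu_2$ given $Z_2=z$ is proportional to
$$g(\mu)\exp\{-\tfrac n2\|\mu-\hat\mu(z)\|_\Sigma^2\},\qquad \|x\|_\Sigma^2=x^\top\Sigma x.$$
It is at most a constant times the density of $N(\hat\mu(z),(n\Sigma)^{-1})$ conditioned on $\mathbb H$. By (BL), its covariance matrix has norm at most $C/n$.

Let $\Lambda$ have rows $\lambda_s^\top$, and let $\ell_0$ be the log-density of $h(Z_2)$, where $h$ acts coordinatewise. At the point $h(z)$,
$$\nabla\ell_0=\Lambda\tilde\mu(z)-h(z),\qquad \nabla^2\ell_0=\Lambda\,\mathrm{Cov}(\mu_2\mid Z_2=z)\Lambda^\top-I.$$
The second matrix is bounded. Since $\ell(z)=\ell_0(h(z))+\sum_s\log h'(z_s)$ and $(1+|h|)|h''|$ is bounded, the chain rule gives the first three claims.

If $\hat\mu=\hat\mu(z)$ is near $\mu_1$, then $g(\mu)=g(\hat\mu)+O(\|\mu-\hat\mu\|)$ on all of $\mathbb R^f$. The conditional mean and second moment of $\mu_2-\hat\mu$ are therefore $O(1/n)$. A Taylor expansion of $G$ completes the proof. ∎

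Call $y\in\mathbb R^n$ *typical* if $\max_s|y_s|\le\log n$ and
$$\Big|\frac1n\sum_s\{\phi_s(y_s)-\mathbb E\phi_s(Y_{1s})\}\Big|\le n^{-1/3}$$
for each array $(\phi_s)$ in a fixed finite list. The list consists of $\log q_s$, a large fixed power of $1+|x|$, and the coordinates of $\lambda_s$ multiplied by $h$ or by any of the products of derivatives in (10) and (11) below.

These functions grow polynomially, uniformly in $s$. By Rosenthal's and Markov's inequalities, the event that $Z_1$ is typical is overwhelming. A typical $y$ has $\|y\|\le C\sqrt n$ and $\hat\mu(y)=\mu_1+O(n^{-1/3})$.

### A.2 Control units in a small ellipsoid

Fix a typical $y$. For $\|v\|\le1/2$ and $\rho=r\sqrt n$, put
$$N_v(\Delta)=\|\Delta\|+v^\top\Delta,\qquad\mathcal E=\mathcal E(v,\rho)=\{\Delta:N_v(\Delta)\le\rho\}.$$
We always take $r\le r_0$ for a sufficiently small constant $r_0$. Let $P(v,\rho)=\Pr(Z_2-y\in\mathcal E)$, and let $\nu$ be the law of $\Delta=Z_2-y$ conditional on this event. Under $\nu$, the functions $\ell,\hat\mu,\tilde\mu,\Gamma_t$ and their derivatives are evaluated at $y+\Delta$ unless stated otherwise.

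On $\mathcal E$ we have $\|\Delta\|\le2\rho$, $v^\top\Delta\le\rho/3$ and $\|\nabla\ell\|\le C\sqrt n$, and the last part of Lemma 1 applies. Define
$$\omega=\tfrac12\{(\rho-v^\top\Delta)^2-\|\Delta\|^2\},\qquad\sigma^2=\mathbb E_\nu\omega,\qquad u=\mathbb E_\nu\Delta .$$
With $\gamma^2=(1-\|v\|^2)^{-1}$ and $x_0=-\gamma^2\rho v$, we have
$$2\omega=\gamma^2\rho^2-(\Delta-x_0)^\top(I-vv^\top)(\Delta-x_0).$$
Thus $\mathcal E=\{\omega\ge0\}$ is the image of the ball of radius $\gamma\rho$ under $x\mapsto x_0+(I-vv^\top)^{-1/2}x$.

**Lemma 2.** *For continuously differentiable $\phi$,*
$$\mathrm{Var}_\nu\,\phi\le Cr^2\,\mathbb E_\nu\|\nabla\phi\|^2,\qquad\mathbb E_\nu e^{\phi-\mathbb E_\nu\phi}\le e^{Cr^2\mathrm{Lip}(\phi)^2}.\tag{4}$$
*The same bounds hold for the uniform law on $\mathcal E$. Moreover,*
$$\mathbb E_\nu\big[\{\Delta_s+(\rho-v^\top\Delta)v_s\}\phi\big]=\mathbb E_\nu\big[\omega(\partial_s\phi+\phi\,\partial_s\ell)\big].\tag{5}$$
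*Finally, $\sigma^2=\gamma^2r^2\{1+O(r+1/n)\}$ and $\mathbb E_\nu\omega^k\le C_kr^{2k}$.*

*Proof.* The uniform law on a sphere in $\mathbb R^{n+2}$ projects to the uniform law on the ball of the same radius in $\mathbb R^n$. Hence $\nu$ is the image, under a $\gamma$-Lipschitz affine map, of a law on the sphere of radius $\gamma\rho$ in $\mathbb R^{n+2}$. Up to a constant, the log-density of that law is $\ell$ composed with the map.

The spherical Hessian of this log-density has norm at most $C+C\sqrt n/\rho\le C/r$. The Ricci curvature is $n/(\gamma\rho)^2\ge3/(4r^2)$. So (BE) applies with $k=1/(2r^2)$ and gives (4). The uniform case is the same with $\ell=0$.

Since $\omega$ vanishes on the boundary, $\int_{\mathcal E}\partial_s(\omega\phi e^\ell)=0$, which is (5). Integrating the divergence of $\omega^k(\Delta-x_0)e^\ell$ gives, for $k\ge1$,
$$\mathbb E_\nu\big[\omega^k\{n+2k+(\Delta-x_0)^\top\nabla\ell\}\big]=k\gamma^2\rho^2\,\mathbb E_\nu\omega^{k-1}.$$
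The last two claims follow because $|(\Delta-x_0)^\top\nabla\ell|\le Cnr$. ∎

**Lemma 3.** *We have*
$$P(v,\rho)^{2/n}=\frac{r^2}V\exp\{O(r^2+\|v\|^2+n^{-1/3})\},\qquad\frac n2\le\frac{\partial\log P(v,\rho)}{\partial\log\rho}\le2n .$$

*Proof.* By Stirling's formula,
$$\mathrm{vol}(\mathcal E)^{2/n}=2\pi e\,r^2\exp\{O(\|v\|^2+n^{-1}\log n)\}.$$
On $\mathcal E$, $\ell(y+\Delta)=\ell(y)+\nabla\ell(y)^\top\Delta+O(nr^2)$. By Jensen's inequality and (4), the uniform average of $\exp\{\nabla\ell(y)^\top\Delta\}$ is $\exp\{\nabla\ell(y)^\top x_0+O(nr^2)\}$. Here $|\nabla\ell(y)^\top x_0|\le Cnr\|v\|$. Next,
$$\ell(y)=\sum_s\log q_s(y_s)+\log\int g(\mu)\exp\big\{\tfrac n2\|\hat\mu(y)-\mu_1\|_\Sigma^2-\tfrac n2\|\hat\mu(y)-\mu\|_\Sigma^2\big\}\,d\mu .$$
For typical $y$, the second term is $O(n^{1/3})$ and the first is $-\frac n2\log(2\pi eV)+O(n^{2/3})$. This proves the first claim.

By scaling, the logarithmic derivative of $P$ equals $n+\mathbb E_\nu\Delta^\top\nabla\ell=n\{1+O(r)\}$. ∎

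**Lemma 4.** *Suppose that $u=\theta\,\mathbb E_\nu[\omega\nabla\ell]$ for some $\theta\in[0,1]$. Then*
$$G(\mu_1^\top\lambda_t)-\mathbb E_\nu\Gamma_t=(1-2\theta)\frac{\sigma^2}V\kappa_t+\frac{\sigma^4}{V^2}\zeta_t+O(|1-2\theta|r^4+r^5+\epsilon_n),\tag{6}$$
$$\nabla\Gamma_t(y)^\top u=2\theta\frac{\sigma^2}V\kappa_t+O(r^4+\epsilon_n).\tag{7}$$
*When $v=0$, the hypothesis holds with $\theta=1$.*

*Proof.* The last sentence is (5) with $\phi=1$.

Write $O_s(x)$ for a term bounded by $Cx(1+|y_s|)^C$. Write $A_s\approx B_s$ if $n^{-1}\sum_s|A_s-B_s|\le\epsilon_n$. This relation is preserved under multiplication by $O_s(1)$, because $|y_s|\le\log n$.

*Step 1: preliminary bounds.* Let $\xi=\Delta-u$. By (4), $\mathbb E_\nu|\xi_s|^k\le C_kr^k$. The hypothesis and Lemmas 1 and 2 give $|u_s|\le Cr^2(1+|y_s|+|u_s|)$, so $u_s=O_s(r^2)$.

Put $\beta=\mathbb E_\nu\hat\mu-\mu_1$, which is bounded, and let $\chi_s=\psi_s+h'\lambda_s^\top\beta$. The first three derivatives of $\chi_s$ are bounded. By Lemma 1 and (4), $\tilde\mu-\mu_1-\beta$ has $L^2(\nu)$ norm $O(n^{-1/2})$. By (3), so does $\partial_s\ell-\chi_s(y_s+\Delta_s)$.

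Suppose that functions $\phi_s(\Delta_s)$ satisfy $\mathbb E_\nu(\phi_s')^2\le(\log n)^C$. For any choice of signs, Lemma 2 and the Cauchy–Schwarz inequality give $|\mathrm{Cov}_\nu(\omega,n^{-1}\sum_s\pm\phi_s)|\le\epsilon_n$. Choosing the signs of the individual covariances yields
$$\mathbb E_\nu[\omega\phi_s]\approx\sigma^2\,\mathbb E_\nu\phi_s.\tag{8}$$

*Step 2: moments of each coordinate.* Apply (5) with $\phi=\xi_s^k-\mathbb E_\nu\xi_s^k$ for $k=1,2,3$. The left side is $\mathbb E_\nu\xi_s^{k+1}-v_s\mathbb E_\nu[(v^\top\xi)\phi]$. Its second term is $O(|v_s|)$ by (4), and $n^{-1}\sum_s|v_s|\le n^{-1/2}$. Step 1 therefore gives
$$\mathbb E_\nu\xi_s^{k+1}\approx\sigma^2\big\{k\,\mathbb E_\nu\xi_s^{k-1}+\mathrm{Cov}_\nu\big(\xi_s^k,\chi_s(y_s+\Delta_s)\big)\big\}.\tag{9}$$
The covariance is $O(r^{k+1})$. For $k=1$ it equals $\chi_s'(y_s)\mathbb E_\nu\xi_s^2+O_s(r^3)$. Hence
$$\mathbb E_\nu\xi_s^2\approx\sigma^2+\sigma^4\chi_s'(y_s)+O_s(r^5),\qquad\mathbb E_\nu\xi_s^3\approx O_s(r^5),\qquad\mathbb E_\nu\xi_s^4\approx3\sigma^4+O_s(r^5).$$

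The hypothesis and (8) also give $u_s\approx\theta\sigma^2\mathbb E_\nu\chi_s(y_s+\Delta_s)$. We expand $\chi_s$ to second order and evaluate all functions at $y_s$. Up to terms $O_s(r^5)$, we obtain
$$\begin{aligned}
\mathbb E_\nu\Delta_s&\approx\theta\sigma^2\chi_s+\sigma^4(\theta^2\chi_s\chi_s'+\tfrac\theta2\chi_s''),&\qquad\mathbb E_\nu\Delta_s^3&\approx3\theta\sigma^4\chi_s,\\
\mathbb E_\nu\Delta_s^2&\approx\sigma^2+\sigma^4(\chi_s'+\theta^2\chi_s^2),&\mathbb E_\nu\Delta_s^4&\approx3\sigma^4 .
\end{aligned}$$
Also $\mathbb E_\nu|\Delta_s|^5=O_s(r^5)$. Replacing $\chi_s$ by $\psi_s$ costs $O_s(r^2\|\beta\|)$. Taylor's theorem now gives
$$\mathbb E_\nu h(y_s+\Delta_s)-h(y_s)\approx\sigma^2(\theta h'\psi_s+\tfrac12h'')+\sigma^4Q_s(\theta)+O_s(r^5+r^2\|\beta\|),\tag{10}$$
where
$$Q_s(\theta)=h'(\theta^2\psi_s\psi_s'+\tfrac\theta2\psi_s'')+\tfrac12h''(\psi_s'+\theta^2\psi_s^2)+\tfrac\theta2h'''\psi_s+\tfrac18h''''.\tag{11}$$

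*Step 3: averaging over periods.* Under the density $q_s$, integration by parts gives $\mathbb E[\phi\psi_s]=-\mathbb E\phi'$. In particular,
$$\mathbb E[h'\psi_s]=-\mathbb Eh'',\qquad\mathbb E[h'(\psi_s\psi_s'+\psi_s'')]=-\mathbb E[h''\psi_s'],$$
$$\mathbb E[h''\psi_s^2]=-\mathbb E[h'''\psi_s+h''\psi_s'],\qquad\mathbb Eh''''=-\mathbb E[h'''\psi_s].$$
It follows that $\mathbb EQ_s(1/2)=\frac18\mathbb E[h''\psi_s']$.

Multiply (10) by $\Sigma^{-1}\lambda_s/n$, sum over $s$, and use typicality. This gives
$$\beta=(\tfrac12-\theta)\sigma^2k_1+\tfrac18\sigma^4k_2+O(|1-2\theta|r^4+r^5+r^2\|\beta\|+\epsilon_n).$$
For small $r_0$, it follows that $\|\beta\|\le C(|1-2\theta|r^2+r^4+\epsilon_n)$. The term $r^2\|\beta\|$ is therefore absorbed by the other error terms. By (4),
$$\mathbb E_\nu\Gamma_t=G(\mu_1^\top\lambda_t)+G'(\mu_1^\top\lambda_t)\lambda_t^\top\beta+O(\|\beta\|^2+n^{-1/2}),$$
which proves (6).

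Similarly, the expansion of $u_s$ gives $\Sigma^{-1}n^{-1}\sum_s\lambda_sh'(y_s)u_s=-\theta\sigma^2k_1+O(r^4+\epsilon_n)$. This proves (7). ∎

### A.3 The norm of the exact-fit weights

**Lemma 5.** *Let $v=0$ and $M\ge12n$, and let $\Delta^{(1)},\dots,\Delta^{(M)}$ be independent draws from $\nu$. Almost surely there are weights with $\sum_jw_j=1$ and $\sum_jw_j\Delta^{(j)}=0$. Let $w^{\min}$ be those of least norm. For typical $y$ and $r\le r_0$,*
$$\mathbb E[M\|w^{\min}\|^2]\le C(1+nr^2).$$
*For arbitrary $y$ and $\rho>0$, the weights still exist and the expectation is at most $(n+\|y\|+\rho)^C$.*

*Proof.* Let $M'=\lfloor M/2\rfloor$, $W_i=\Delta^{(2i)}-\Delta^{(2i-1)}$ and $S=\sum_{i\le M'}W_iW_i^\top$. Let $\bar\Delta$ be the mean of the $M$ draws. Start from equal weights, and transfer the amount $W_i^\top S^{-1}\bar\Delta$ from draw $2i$ to draw $2i-1$. The result is feasible, so
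$$\|w^{\min}\|^2\le1/M+2\bar\Delta^\top S^{-1}\bar\Delta .$$

Suppose that the density of $x^\top W_1$ is at most $\Phi$ for every unit vector $x$. Then $S$ is almost surely invertible, and $\Omega=\mathbb EW_1W_1^\top$ satisfies $\|\Omega^{-1}\|\le12\Phi^2$. Result (M) applies to $\Omega^{-1/2}W_1$ with $C_0=1+2\Phi\|\Omega\|^{1/2}$. Integrating its tail bound gives $(\mathbb E\|S^{-1}\|^2)^{1/2}\le CC_0^4\Phi^2/M$. Thus
$$\mathbb E[M\|w^{\min}\|^2]\le1+CC_0^4\Phi^2(\mathbb E\|\bar\Delta\|^4)^{1/2}.\tag{12}$$

Let $\varphi$ be the density of $x^\top\Delta$. The density of $x^\top W_1$ is at most $\int\varphi^2\le\sup\varphi$. To bound $\varphi$, let $\phi:\mathbb R\to[0,1]$ be any smooth nondecreasing function.

*Arbitrary $y$ and $\rho$.* By the divergence theorem, the density of $\nu$ integrates to $\rho^{-1}\mathbb E_\nu[n+\Delta^\top\nabla\ell]$ over the boundary sphere. Integration by parts in the direction $x$ then gives $\mathbb E_\nu\phi'(x^\top\Delta)\le n/\rho+2\sup_{\mathcal E}\|\nabla\ell\|$. Therefore
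$$\sup\varphi\le n/\rho+C(\sqrt n+\|y\|+\rho).\tag{13}$$
Since $\|\Omega\|\le4\rho^2$ and $\|\bar\Delta\|\le\rho$, the general bound follows from (12).

*Typical $y$ and $r\le r_0$.* The vector field $X=x-(x^\top\Delta)\Delta/\rho^2$ is tangent to the boundary. Put
$$U=\mathrm{div}X+X^\top\nabla\ell=-(n+1)x^\top\Delta/\rho^2+X^\top\nabla\ell .$$
The divergence theorem gives $\mathbb E_\nu U=0$ and
$$\mathbb E_\nu\big[\phi'(x^\top\Delta)\{1-(x^\top\Delta)^2/\rho^2\}\big]=-\mathbb E_\nu[\phi(x^\top\Delta)U].$$
Since $\|\nabla U\|\le C/r^2$, (4) gives $\mathbb E_\nu|U|\le C/r$. Hence $\varphi\le C/r$ on $[-\rho/2,\rho/2]$.

By (5), $\|u\|\le Cr^2\sqrt n\le\rho/4$. By (4) and Chebyshev's inequality, $\varphi$ has mass at most $C/n$ outside that interval. There (13) bounds it by $C\sqrt n/r$. So $\int\varphi^2\le C/r$, and we may take $\Phi=C/r$.

Finally, $\|\Omega\|\le Cr^2$ by (4), so $C_0\le C$. Also $(\mathbb E\|\bar\Delta\|^4)^{1/2}\le C(\|u\|^2+\rho^2/M)\le C(nr^4+r^2)$. Substituting in (12) completes the proof. ∎

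### A.4 Proofs of the main results

From now on, $\Delta^{(j)}=Z_j-Z_1$.

**Proof of Theorem 1.** Let $\rho=r\sqrt n$ be the distance to the $(M+1)$th nearest neighbour. Given $Z_1=y$ and $\rho$, the displacements of the $M$ nearest neighbours, listed by unit index, are independent draws from $\nu$ with $v=0$.

The variable $P(0,\rho)$ is the $(M+1)$th smallest of $J$ independent uniform variables. By Markov's inequality, $L^{-1}\le JP(0,\rho)/M\le L$ with probability at least $1-3/L$. Call $(y,\rho)$ *good* if this holds and $y$ is typical. For good $(y,\rho)$ and small $D_0$, Lemma 3 and the monotonicity of $P(0,\cdot)$ give $r\le r_0$. Lemmas 2 and 3 then give
$$r^2\asymp D,\qquad\sigma^2/V=D\{1+O(D^{1/2}+\epsilon_n)\}.\tag{14}$$

For matching weights, the result follows from (2), Lemma 1, (14) and (6) with $\theta=1$. Pairs that are not good contribute negligibly because $m_t$ is bounded.

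For exact-fit weights, condition on a good $(y,\rho)$ and put
$$R(\Delta)=\Gamma_t(y+\Delta)-\Gamma_t(y)-\nabla\Gamma_t(y)^\top\Delta .$$
On the ball, $\|\nabla R\|\le Cr/\sqrt n$. So $\mathrm{Var}_\nu R\le Cr^4/n$ by (4). Adding-up, exact fit and Lemma 1 give
$$\sum_jw_jm_t(Z_j)=\mathbb E_\nu\Gamma_t-\nabla\Gamma_t(y)^\top u+\sum_jw_j\{R(\Delta^{(j)})-\mathbb E_\nu R\}+O(\|w\|_1/n).$$
By the Cauchy–Schwarz inequality and Lemma 5, the last two terms have expected absolute value at most
$$CK(1+nr^2)^{1/2}\big(r^2n^{-1/2}+n^{-1}\big)=O(r^3+n^{-1/2}).$$
By (2), (6), (7) and (14), the bias given $(y,\rho)$ is $-\kappa_tD+2\kappa_tD+O(D^{3/2}+\epsilon_n)$.

It remains to treat pairs that are not good. Since $M\le J/2$, we have $\rho^k\le(2/J)\sum_jd_j^k$. All moments of $\rho$ and $\|Z_1\|$ are therefore polynomially bounded in $n$. The general bound in Lemma 5 gives $\mathbb E\|w\|_1^2\le n^C$. In particular, the bias exists. By the Cauchy–Schwarz inequality, these pairs contribute $O(1/n)$.

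For the last assertion, choose $R_0$ so large that $D\le D_0$ and the $O(D^{3/2})$ term is at most $|\kappa_t|D/2$. The bias then tends to zero exactly when $D$ does. ∎

**Proof of Theorem 2.** We show that the solution of (1) puts nearly all its weight close to the boundary of an empty ellipsoid. This parallels the empty-sphere property in Abadie and L'Hour (2021). Condition on a typical $Z_1=y$, and let $\eta=n^{-1}\log^2n$.

*Step 1: choice of the ellipsoid.* For $\|v\|\le1/2$, define $\rho=\rho(v)$ by $P(v,\rho)=L/J$, and let $\rho_0=\rho(0)$. The function $\rho(\cdot)$ is continuous, and $r^2\asymp D$ by Lemma 3.

Let $\mathcal A$ consist of $\infty$ and the points $n^{-1}(1+1/n)^i$, $i\ge0$, that do not exceed $n$. It has $O(n\log n)$ elements. For finite $\alpha_0\in\mathcal A$, consider the continuous map
$$v\ \mapsto\ \frac{\mathbb E_\nu[\omega\nabla\ell]}{\alpha_0\rho_0+\rho-v^\top u}.$$
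The numerator has norm at most $Cr^2\sqrt n$, and the denominator is at least $2\rho/3$. The image therefore has norm at most $C\sqrt D\le1/2$. By Brouwer's theorem, there is a fixed point $v$.

Identity (5) with $\phi=1$ reads $u+(\rho-v^\top u)v=\mathbb E_\nu[\omega\nabla\ell]$. At the fixed point, therefore,
$$u=\alpha_0\rho_0v=\theta\,\mathbb E_\nu[\omega\nabla\ell],\qquad\theta=\frac{\alpha_0\rho_0}{\alpha_0\rho_0+\rho-v^\top u}.\tag{15}$$
For $\alpha_0=\infty$, take $v=0$ and $\theta=1$.

In each case Lemma 4 applies. We have $\|v\|\le C\sqrt D$ and $\|u\|\le C\sqrt D\rho$. Lemma 3 gives $\rho/\rho_0=1+O(D+\epsilon_n)$. Hence (14) holds, and
$$\theta=\frac{\alpha_0}{1+\alpha_0}+O(D+\epsilon_n).\tag{16}$$

*Step 2: the sample.* These ellipsoids do not depend on the control units. On an overwhelming event, the following three statements hold for every $\alpha_0\in\mathcal A$.

(i) Every control unit has $N_v(\Delta^{(j)})\ge\rho_-:=(1-5\eta)\rho$. Indeed, by Lemma 3 the expected number of exceptions is at most $L(1-5\eta)^{n/2}\le L^{-3/2}$.

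(ii) At least $L/2$ displacements lie in $\mathcal E$, and their mean is within $\rho/n$ of $u$. By Chebyshev's inequality, this fails with probability $O(n^2/L)$.

(iii) Every control unit whose displacement lies in $\mathcal E^+=\mathcal E(v,(1+n^{-2/3})\rho)$ has $|m_t(Z_j)-\mathbb E_\nu\Gamma_t|\le\epsilon_n$.

To prove (iii), let $\nu^+$ be the conditional law on $\mathcal E^+$. By (4), the set on which $|\Gamma_t-\mathbb E_{\nu^+}\Gamma_t|>n^{-1/3}\log n$ has $\nu^+$-probability at most $2\exp(-cn^{1/3}\log^2n)$. By Lemma 3, the probability of $\mathcal E^+$ is at most $\exp(2n^{1/3})L/J$. So, on an overwhelming event, no displacement falls in that set. Moreover, $\nu\le\exp(2n^{1/3})\nu^+$, and $\Gamma_t$ has bounded oscillation on $\mathcal E^+$. Thus $|\mathbb E_\nu\Gamma_t-\mathbb E_{\nu^+}\Gamma_t|\le\epsilon_n$. Lemma 1 now gives (iii).

Statements (i) and (ii) with $\alpha_0=\infty$ show that $(1-5\eta)\rho_0\le d\le\rho_0$.

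*Step 3: the optimal weights.* Take any admissible tuning. If $\alpha\le n$, let $\alpha_0$ be the largest element of $\mathcal A$ not exceeding $\alpha$. Otherwise let $\alpha_0=\infty$.

In the first case, (15) gives $av/2=\{1+O(\eta)\}u$, and $a\ge c\rho/n$. In the second case, $v=0$ and $a\ge n\rho$. In both cases,
$$\|u-av/2\|^2/a\le Cn\eta^2\rho.\tag{17}$$

Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$. Dividing the objective in (1) by $a$ and adding the constant $a\|v\|^2/4$ turns it into
$$\frac1a\Big\|\sum_jw_j\Delta^{(j)}-\frac a2v\Big\|^2+\sum_jw_j^+N_v(\Delta^{(j)})+\sum_jw_j^-N_v(-\Delta^{(j)})+\frac ba\|w\|^2 .$$
All four terms are non-negative. By (ii), (17) and admissibility, equal weights on the units in $\mathcal E$ give a value of at most $\rho(1+Cn\eta^2)$. Any minimiser does at least as well. Subtracting $\rho_-=\rho_-\sum_j(w_j^+-w_j^-)$ yields
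$$\sum_jw_j^+\{N_v(\Delta^{(j)})-\rho_-\}+\rho_-\sum_jw_j^-\le Cn\eta^2\rho .$$

By (i), every summand is non-negative. The total negative weight and the total positive weight outside $\mathcal E^+$ are therefore at most $Cn^{5/3}\eta^2=Cn^{-1/3}\log^4n$. Since $m_t$ is bounded, (iii) gives
$$\sum_jw_jm_t(Z_j)=\mathbb E_\nu\Gamma_t+O(\epsilon_n).$$

*Step 4: the bias.* By (16) and the choice of $\alpha_0$, we have $1-2\theta=\delta+O(D+\epsilon_n)$. Put $A=(1-2\theta)\sigma^2/V$, which does not depend on $t$. Equations (2), (6) and (14) give
$$\mathcal B_t=\kappa_tA+\zeta_tD^2+O(|\delta|D^2+D^{5/2}+\epsilon_n),\tag{18}$$
with $A=\delta D+O(|\delta|D^{3/2}+D^2+\epsilon_n)$. This proves the conditional statement.

On every sample, comparison with the weights that use only the nearest neighbour gives $ad\|w\|_1\le d^2+ad+b$. Thus $\|w\|_1\le1+n/2+n^K$, and $|\mathcal B_t|\le Cn^K$. The complement of the overwhelming event contributes $O(1/n)$ to the expectation. This proves the unconditional statement. ∎

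**Proof of Theorem 3.** Apply (18) to both periods and eliminate $A$:
$$\kappa_{t'}\mathcal B_t-\kappa_t\mathcal B_{t'}=(\kappa_{t'}\zeta_t-\kappa_t\zeta_{t'})D^2+O(|\delta|D^2+D^{5/2}+\epsilon_n).\tag{19}$$
There is a constant $c_1>0$ such that, if $|\delta|\le c_1$ and $D$ is small, the right side has absolute value at least $cD^2-\epsilon_n$. The claim follows in this case because $\kappa_t$ and $\kappa_{t'}$ are bounded.

Suppose instead that $|\delta|>c_1$. Since $\zeta_t$ and $\zeta_{t'}$ are bounded, the hypothesis implies that $\max\{|\kappa_t|,|\kappa_{t'}|\}$ is bounded away from zero. For small $D$, Theorem 2 then gives the stronger lower bound $cD-Cn^{-1/4}$.

If $\alpha$ is non-random, we may take expectations in (19), as at the end of the previous proof. The same two cases then apply. ∎

**Proof of Proposition 1.** We have $H'=2-\tanh\in(1,3)$ and $H''<0$, and all derivatives of order at least two decay exponentially. The matrix $\Sigma$ is diagonal, with entries at least $1/3$ when $n\ge2$. So Assumptions 1 and 2 hold, with $1/9\le V\le1$ and $G'\ge1/3$.

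Let $x=0$ if $\lambda_t=(1,0)^\top$, and let $x=1$ otherwise. Let $Y=F(H(x)/\varsigma+\varepsilon)$ with $\varepsilon\sim N(0,1)$, and let $\psi$ be the derivative of its log-density. Then
$$\lambda_t^\top k_1=\mathbb Eh''(Y)<0,\qquad\lambda_t^\top k_2=\mathbb E[h''(Y)\psi'(Y)].$$
Neither quantity depends on $n$. In particular, $\kappa_t$ is positive and bounded away from zero.

As $\varsigma\to0$, we have $\varsigma Y=H^{-1}(H(x)+\varsigma\varepsilon)\to x$. Hence $h''(Y)/\varsigma\to H''(x)$ and
$$\psi'(Y)=(h''/h')'(Y)-h'(Y)^2-\varepsilon h''(Y)\to-H'(x)^2 .$$
By dominated convergence,
$$\frac{4\zeta_t}{V\kappa_t}=\frac{\lambda_t^\top k_2}{\lambda_t^\top k_1}\to-(2-\tanh x)^2 .$$
The limits for $x=0$ and $x=1$ differ. For a small fixed $\varsigma$, the ratios $\zeta_t/\kappa_t$ in two consecutive periods therefore differ by an amount bounded away from zero. Multiplying by $\kappa_t\kappa_{t'}$ gives the condition of Theorem 3. ∎

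## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association*, 105, 493–505.

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, 116, 1817–1834.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Beyler, E. and Bach, F. (2025). Optimal denoising in score-based generative models: The role of data regularity. *Journal of Machine Learning Research*, 26. arXiv:2503.12966.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

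Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, 48, 1590–1615.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association*, 116, 1764–1772.

Hyvärinen, A. (2024). A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837.

Kellogg, M., Mogstad, M., Pouliot, G. A., and Torgovitsky, A. (2021). Combining matching and synthetic control to trade off biases from extrapolation and interpolation. *Journal of the American Statistical Association*, 116, 1804–1816.

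Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2157–2178. arXiv:1912.10754.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Annals of Statistics*, 22, 1346–1370.

Tian, W. (2023). The synthetic control method with nonlinear outcomes: Estimating the impact of the 2019 anti-extradition law amendments bill protests on Hong Kong's economy. arXiv:2306.01967.

Zamir, R. and Rose, K. (2001). Natural type selection in adaptive lossy compression. *IEEE Transactions on Information Theory*, 47, 99–111.
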